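# Explainable Diversity Indices in Committee Elections: A Gap Theorem and a Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Böhm, Bredereck, and Fluschnik measure the explainability of a diversity index by how many of the $2r$ entries of a comparison table must be read to see which of two committees is more diverse. They determine this number for four indices. We study all indices that are *balancing*, meaning that evening out two labels never lowers diversity. For these we prove a gap theorem: if the table determines every comparison and, for all large $r$, each comparison can be justified by $r/5$ entries, then constantly many entries at the two ends of the table always suffice. For balancing indices whose comparisons depend only on label proportions, we obtain a complete classification. Up to ordinal equivalence, five of them need at most three entries. Every other one either is not determined by the table or needs at least $2r-2$ entries in the worst case, for every $r\ge 4$. Finally, every balancing index with constant-size explanations and polynomial-time comparisons can be maximized exactly in polynomial time under a lower bound on any separable score.

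## 1 Introduction

Suppose that a city selects projects by approval voting and gives up some voter support so that the selected projects cover different topics. The supporters of a rejected selection will ask why the chosen one counts as more diverse. Reporting two entropy values tells them little. A more useful answer points to a few facts, such as "your selection leaves two more topics without any project". The city therefore needs to know which diversity indices admit such answers.

Böhm, Bredereck, and Fluschnik [2026], henceforth BBF, made this question precise. For two committees, they tabulate how many labels receive each number of seats and keep the $r$ rows in which the committees differ. The resulting table has $2r$ entries. An index is *$n$-explainable* if $n$ of these entries suffice to decide the comparison. BBF show that their Lexicographic Counting Index ($LC$) needs one entry and that Richness ($Ri$) needs two. For the Shannon and Simpson indices, they show that $2r-2$ entries suffice and, by a case analysis for $r=4$, that $2r-3$ do not. They also characterize $LC$ among the 1-explainable indices.

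These results leave the designer's main question open. Lexicographic indices are rigid: one seat for a rare label outweighs any imbalance among more frequent labels. One may hope that reading ten entries, or $\log r$ entries, permits an index with more moderate trade-offs. We show that, under natural properties, it does not.

**Our Contributions.** All results concern indices that satisfy BBF's Weak Occurrence Balancing and whose comparisons are determined by the table. Without the latter condition, an index is not $n$-explainable for any $n$. Our lower bounds hold even if the entries to be shown are chosen after both committees are known.

1. *A gap.* Either constantly many entries always suffice, or more than $r/5$ are needed for infinitely many $r$ (Theorem 1). Thus, no such index has worst-case explanations of size $\Theta(\log r)$ or $\Theta(\sqrt r)$.
2. *A classification.* Assume also that comparisons depend only on label proportions, as they do for all four indices of BBF. Up to equivalence, exactly five indices can be explained with $2r-3$ entries for even one $r\ge4$ (Theorem 2). They are the constant index, $Ri$, $LC$, leximax, and $Ri$ with ties broken by leximax. Each needs at most three entries. The threshold $2r-3$ is sharp.
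3. *Efficient optimization.* Every index with constant-size explanations and polynomial-time comparisons can be maximized in polynomial time under a separable score bound (Theorem 3). BBF proved this for $Ri$ and $LC$. The reason is that each diversity threshold is a disjunction of polynomially many quota systems. Among proportion-based indices, this quota property characterizes the same five indices (Theorem 4).

Proofs of statements marked with ★ are in the appendix.

**Related Work.** The model, the notion of explainability, and $LC$ are due to BBF. Other work explains election outcomes rather than diversity comparisons [Peters et al., 2020; Boehmer et al., 2026]. Our instance-dependent explanations are certificates in the sense of query complexity [Buhrman and de Wolf, 2002].

Hill [1973] placed the ecological indices in a one-parameter family, and Patil and Taillie [1982] connected diversity with majorization. Leinster [2021] gives axiomatic characterizations of Hill's family. One step of our classification, Lemma 3, belongs to a parallel tradition in welfare economics. There, continuity, separability, and scale invariance lead to power means and generalized entropies [Shorrocks, 1984; Moulin, 1988]. Without continuity, lexicographic orders appear as well [Deschamps and Gevers, 1978; Nakada and Sakamoto, 2024]. Our committees have a fixed size, and explainability provides only a weak form of separability, so we prove the lemma directly.

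Committee elections with prescribed quotas are studied by Bredereck et al. [2018] and Celis et al. [2018]. Echenique et al. [2026] derive reserves and quotas that implement the most diverse selections under majorization. Our quota results concern arbitrary diversity thresholds.

## 2 The Model

An election $\mathcal E=(A,C,U,k,L,\lambda)$ consists of agents $A$, candidates $C$, an approval profile $U$, a committee size $k\ge1$, a set $L$ of $m$ labels, and a labelling $\lambda\colon C\to L$. A committee is a set $S\subseteq C$ of size $k$. The *count* $n_i(S)$ is the number of its members with the $i$-th label.

A diversity index $D$ assigns a real number to each committee of each election. Its *verdict* on two committees $S_1,S_2$ of one election is the sign of $D(S_1)-D(S_2)$. Two indices are *equivalent* if all their verdicts agree.

The *moments* of a finitely supported integer vector $z=(z_j)_{j\ge0}$ are $\sum_j z_j$ and $\sum_j jz_j$. We write $e_j$ for a unit vector and $z^+,z^-$ for the positive and negative parts of $z$. Let $\mathcal X_{m,k}$ be the set of nonnegative such vectors with moments $m$ and $k$. The *distribution* $x=\operatorname{distr}(S)\in\mathcal X_{m,k}$ records the number $x_j$ of labels with count $j$.

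The *table* of $x,y\in\mathcal X_{m,k}$ has one row $(j,x_j,y_j)$ for each $j$ with $x_j\ne y_j$. We write its rows as $(\rho_i,a_i,b_i)$, where $\rho_1<\dots<\rho_r$. Its $2r$ *entries* are the $r$ *positions* $\rho_i$ and the $r$ *multiplicity pairs* $(a_i,b_i)$. The columns are BBF's vector $\rho$, shifted by one, and their two reduced distribution vectors.

**Definition 1.** An index $D$ is *reducible* if its verdict is a function of the table alone. For such an index:

- An *explanation* of a table $T$ is a set of entries such that every table with the same number of rows that agrees with $T$ on these entries has the verdict of $T$.
- $\operatorname{ex}_D(r)$ is the least $n$ such that every table with $r$ rows has an explanation with at most $n$ entries.
- $D$ is *$n$-explainable* if, for each $r$, one choice of at most $n$ of the $2r$ entries explains all tables with $r$ rows.

The last notion is that of BBF. It implies $\operatorname{ex}_D(r)\le n$.

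For a reducible index, we write $x\succeq y$ if the verdict on $(x,y)$ is nonnegative, and $x\succ y$ if it is positive. An election with $k$ candidates per label realizes all of $\mathcal X_{m,k}$. Hence $\succeq$ is complete and transitive on this set.

**Property 1 (Weak Occurrence Balancing; BBF).** If $n_i(S)+2\le n_j(S)$, then replacing a member of $S$ that has the $j$-th label by an unselected candidate with the $i$-th label does not decrease $D$.

For a vector $z$ and real $t\ge0$, let
$$F_z(t)=\sum_j z_j\min\{j,t\}.$$
If $z$ has zero moments and is supported in $[p,p']$, then $F_z$ vanishes outside $(p,p')$. For $x,y\in\mathcal X_{m,k}$, we say that $x$ *dominates* $y$ if $F_x\ge F_y$. It suffices to check this at integers.

We use two classical facts about majorization [Marshall et al., 2011, Chapters 4 and 5]. First, $x$ dominates $y$ if and only if, for every $i$, the sum of the $i$ largest counts is at most as large in $x$ as in $y$. Second, in that case $x$ arises from $y$ by a sequence of replacements as in Property 1. This gives the following.

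**Lemma 1.** *If $D$ is reducible and satisfies Weak Occurrence Balancing, then $x\succeq y$ whenever $x$ dominates $y$.*

## 3 The Diversity Indices

**Lexicographic Indices.** Let $x\neq y$ have the table $(\rho_i,a_i,b_i)_{i=1}^r$.

- $Ri$ is the number of labels present, the *richness*. It prefers $x$ exactly if $\rho_1=0$ and $a_1<b_1$.
- $LC$ prefers $x$ exactly if $a_1<b_1$, as shown by BBF. This is the leximin order on counts.
- The leximax index $LM(S)=-\sum_i(m+1)^{n_i(S)}$ prefers $x$ exactly if $a_r<b_r$.
- $RM$ compares by $Ri$ and breaks ties by $LM$.

We call these four and the constant index the *five basic indices*. They read at most $\rho_1$, $(a_1,b_1)$, and $(a_r,b_r)$, so they are 3-explainable. They satisfy Property 1, because after a balancing replacement the new committee has the smaller multiplicity in both the first and the last row.

*Example 1.* Let $S_1,S_2,S_3$ have counts $(2,2,2,6)$, $(1,3,4,4)$, and $(0,4,4,4)$. The table of $(S_1,S_2)$ has the rows $(1,0,1)$, $(2,3,0)$, $(3,0,1)$, $(4,0,2)$, $(6,1,0)$. From most to least diverse, $LC$ ranks $S_1,S_2,S_3$, while $LM$ ranks $S_2,S_3,S_1$ and $RM$ ranks $S_2,S_1,S_3$. ◁

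**Indices from Ecology.** For $q\in\mathbb R$, let $H_q(x)=\sum_{j>0}x_j\varphi_q(j)$, where
$$\varphi_0(t)=\ln t,\qquad \varphi_1(t)=-t\ln t,\qquad \varphi_q(t)=\frac{t^q}{q(1-q)}\quad(q\ne0,1).$$
In all cases, $\varphi_q''(t)=-t^{q-2}$. For $q>0$, the index $H_q$ is equivalent to the Hill number of order $q$. In particular, $H_1$ is equivalent to the Shannon index and $H_2$ to the Simpson index.

All indices in this section have the following property.

**Property 2 (Proportion Invariance).** The verdict on $(S_1,S_2)$ depends only on the two multisets of nonzero proportions $n_i(S_1)/k$ and $n_i(S_2)/k$.

Thus, a verdict does not change when all counts are multiplied by the same factor or when a label absent from both committees is added. The property constrains only verdicts, not index values.

## 4 Which diversity indices can be explained?

### 4.1 The Gap

A reducible index has *width* $w\ge1$ if any two tables with at least $2w$ rows that share their first $w$ and last $w$ rows have the same verdict. The two tables may have different lengths. An index of width $w$ is $4w$-explainable.

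**Theorem 1.** *Let $D$ be reducible and satisfy Weak Occurrence Balancing. If $\operatorname{ex}_D(r)\le r/5$ for all $r\ge r_0$, then $D$ has width $w=\max\{18,r_0\}$. In particular, $D$ is $4w$-explainable.*

The idea is that three unread multiplicity pairs can hide an arbitrarily large imbalance. By Lemma 1, this imbalance outweighs everything that happens between their positions.

**Lemma 2.** *Under the assumptions of Theorem 1, let $R\ge w$. If two tables $T,T'$ have between $2R$ and $2R+4$ rows each and share their first $R$ and last $R$ rows, then they have the same verdict.*

*Proof.* Fix a smallest explanation of each table. Call an integer *blocked* if it is the position of a multiplicity pair contained in one of these explanations. At most $2(2R+4)/5\le R-2$ integers are blocked.

At least $R+2$ positions of shared rows are therefore unblocked, including at least two among the first $R$ rows and two among the last $R$. Let $p_1$ be the smallest of these positions, $p_3$ the largest, and $p_2$ any other. At least $R+1$ of them are smaller than $p_3$. For one of these, say $j$, the integer $j+1$ is unblocked too.

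Realize $T$ by $(x,y)$ and $T'$ by $(x',y')$, using vectors that vanish outside the rows of the respective table. Then $x'-x$ and $y'-y$ are supported in $[p_1,p_3]$.

We first give all four vectors the same moments. There is an integer vector $d$, supported on $\{j,j+1\}$, with the moments of $x'-x$. Add $d^+$ to both $x$ and $y$, and add $d^-$ to both $x'$ and $y'$. This creates and removes no row, and it changes no entry of the explanations. We keep the old names for the new vectors. Now $F_{x'-x}$ and $F_{y-y'}$ vanish outside $(p_1,p_3)$.

Let
$$u=(p_3-p_1)e_{p_2},\qquad v=(p_3-p_2)e_{p_1}+(p_2-p_1)e_{p_3}.$$
These vectors have equal moments, and $F_{u-v}$ is positive on $(p_1,p_3)$ and zero elsewhere. For a large integer $N$, Lemma 1 gives
$$x'+Nu\succeq x+Nv\qquad\text{and}\qquad y+Nu\succeq y'+Nv. \tag{1}$$
For large $N$, the table of $(x+Nv,\,y+Nu)$ has the same positions as $T$ and differs from $T$ only in unblocked multiplicity pairs. It thus has the verdict of $T$. Likewise, $(x'+Nu,\,y'+Nv)$ has the verdict of $T'$. By (1) and transitivity, the verdict of $T'$ is at least that of $T$. Exchanging the roles of the tables gives equality. ∎

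*Proof of Theorem 1.* For a table $T$ with $r\ge2R+2$ rows, define $T^R$ as follows. Keep the first $R$ and last $R$ rows and delete the others. Let $d$ be the integer vector on $\{\rho_R+1,\rho_R+2\}$ whose moments equal those of $\sum(a_i-b_i)e_{\rho_i}$, summed over the deleted rows. Insert the row $(j,d_j^+,d_j^-)$ whenever $d_j\ne0$. The inserted rows lie between the two kept parts, and the two multiplicity columns again have equal moments. So $T^R$ is a table with between $2R$ and $2R+2$ rows.

Let $r\ge2w+2$ and $R=\lfloor r/2\rfloor-1$. Lemma 2 applies to any two consecutive tables in the sequence
$$T,\ T^R,\ T^{R-1},\ \dots,\ T^w.$$
Hence every table with at least $2w$ rows has the verdict of a table with between $2w$ and $2w+2$ rows and the same first $w$ and last $w$ rows. One more application of Lemma 2, with $R=w$, completes the proof. ∎

*Remark 1.* Infinitely many inequivalent indices lie on the constant side of the gap. For each fixed integer $t\ge1$, the index $\sum_i\min\{n_i(S),t\}$ satisfies Property 1 and reads only the first $t$ rows. For $t\ge2$, it violates Property 2. ◁

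### 4.2 The Classification

We say that $D$ *follows* $H_q$ if $H_q(x)>H_q(y)$ implies $x\succ y$ whenever $x$ and $y$ have equal richness. Such an index may break ties of $H_q$.

**Theorem 2.** *Let $D$ be reducible and satisfy Weak Occurrence Balancing and Proportion Invariance. Then exactly one of the following holds.*

1. *$D$ is equivalent to one of the five basic indices, and hence is 3-explainable.*
2. *$D$ follows $H_q$ for some $q\in\mathbb R$, and $\operatorname{ex}_D(r)\ge2r-2$ for every $r\ge4$.*

The bound is sharp, since the Shannon and Simpson indices are $(2r-2)$-explainable [BBF, Theorem 1].

For the proof, we allow rational counts. A *profile* $x$ is a finite multiset of positive rationals, identified with its multiplicity vector, and $|x|$ is its number of elements. A *pair* $(x,y)$ consists of two profiles with the same sum. It is *level* if $|x|=|y|$. Two pairs are *disjoint* if no number occurs in both.

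To obtain the verdict on a pair, scale its elements to integers and add absent labels. By Property 2, this is well defined, and $\succeq$ is complete and transitive on the profiles of any fixed sum. Two empty profiles tie. The following facts hold.

- **(P1)** Dilating a pair, that is, multiplying its elements by a positive rational, preserves its verdict.
- **(P2)** If $F_x\ge F_y$, then $x\succeq y$.
- **(P3)** Adding the same profile to $x$ and $y$ preserves the verdict, provided that none of its elements occurs in $x$ or $y$.
- **(P4)** If disjoint pairs satisfy $x\succeq y$ and $x'\succeq y'$, then $x+x'\succeq y+y'$.
- **(P5)** If disjoint pairs satisfy $x\succeq y$ and $F_{x'-y'}\ge F_{x-y}$, then $x'\succeq y'$.

Here (P1) is Property 2, (P2) is Lemma 1, and (P3) holds because the table can be kept unchanged. For (P4), use $x+x'\succeq y+x'\succeq y+y'$. For (P5), use $x'+y\succeq y'+x\succeq y'+y$ and cancel $y$ by (P3).

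**Lemma 3 (★).** *Under the assumptions of Theorem 2, one of the following holds: (a) all level pairs tie; (b) $D$ agrees with $LC$ on level pairs; (c) $D$ agrees with $LM$ on level pairs; (d) $D$ follows $H_q$ for some $q\in\mathbb R$.*

**Lemma 4 (★).** *If a reducible index $D$ follows some $H_q$, then $\operatorname{ex}_D(r)\ge2r-2$ for every $r\ge4$.*

*Proof of Theorem 2.* The two alternatives exclude each other. Case (d) of Lemma 3 gives the second by Lemma 4. We show that the other cases give the first.

*Case (a).* By (P1), the verdict on $(x,y)$ is a function $\sigma(|x|,|y|)$. By (P3), $\sigma(i+1,i)=\sigma(2,1)$ for all $i\ge1$. By (P2), this value is nonnegative. Transitivity shows that $D$ is equivalent to the constant index if the value is zero, and to $Ri$ otherwise.

In the next two cases, we split an element. Given a pair with $\ell=|x|-|y|>0$ and a small rational $\varepsilon>0$, form $y_\varepsilon$ by replacing an element $j$ of $y$ with $j-\ell\varepsilon$ and $\ell$ copies of $\varepsilon$. Then $(x,y_\varepsilon)$ is level, and $y_\varepsilon\succeq y$ by (P2).

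*Case (b).* For small $\varepsilon$, $LC$ prefers $x$ to $y_\varepsilon$. Thus $x\succ y$ whenever $|x|>|y|$, and $D$ is equivalent to $LC$.

*Case (c).* Suppose that $|x|>|y|$ and that $LM$ prefers $x$. Take for $j$ the largest number whose multiplicities in $x$ and $y$ differ. For small $\varepsilon$, $LM$ also prefers $x$ to $y_\varepsilon$. Therefore
$$\text{if }|x|\ge|y|\text{ and }LM\text{ prefers }x,\text{ then }x\succ y. \tag{2}$$
Call $(x,y)$ a *conflict* if $|x|>|y|$ and $LM$ prefers $y$. If $y\succ x$ in all conflicts, then $D$ is equivalent to $LM$. If $x\succ y$ in all conflicts, then $D$ is equivalent to $RM$.

Otherwise, there are conflicts $(x,y)$ and $(x',y')$ with $x\succeq y$ and $y'\succeq x'$. Add up $|x|-|y|$ pairwise disjoint dilations of $(x',y')$. By (P1) and (P4), the resulting pair $(x'',y'')$ satisfies $y''\succeq x''$. It also satisfies $|x''|-|y''|\ge|x|-|y|$. Dilate $(x,y)$ until all its elements exceed those of $(x'',y'')$. Then (P4) gives $x+y''\succeq y+x''$. However, $|y+x''|\ge|x+y''|$, and $LM$ prefers $y+x''$. This contradicts (2). ∎

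BBF's *Prioritization of Rare Label Balancing* concerns two pairs of labels whose counts differ by the same amount $d\ge2$. It requires that evening out the rarer pair is strictly better than evening out the other. It singles out $LC$ under a very weak explainability requirement.

**Corollary 1.** *Up to equivalence, $LC$ is the only reducible index that satisfies Weak Occurrence Balancing, Proportion Invariance, and Prioritization of Rare Label Balancing and has $\operatorname{ex}_D(r)\le2r-3$ for some $r\ge4$.*

*Proof.* $LC$ satisfies the prioritization property [BBF, Observation 4]. Applied to the counts $(1,3,4,6)$, the property requires that $(2,2,4,6)$ is strictly more diverse than $(1,3,5,5)$. The other four basic indices violate this. The claim follows from Theorem 2. ∎

## 5 Incorporating Explainable Indices into Elections

In BBF's problem MAX-$(D,s)$-DSCR, we are given an election and a bound $\beta$, and we seek a committee maximizing $D$ subject to $s(S)\ge\beta$. The scoring function $s$ is *separable* if $s(S)=\sum_{c\in S}\omega(c)$ for polynomial-time computable nonnegative integer weights $\omega(c)$. The weights may be exponentially large, as they are for Satisfaction Approval Voting after clearing denominators.

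**Theorem 3.** *Let $D$ satisfy Weak Occurrence Balancing and be $n$-explainable for a constant $n$. Suppose that its verdicts on $\mathcal X_{m,k}$ can be computed in time polynomial in $m+k$. Then MAX-$(D,s)$-DSCR is solvable in polynomial time for every separable $s$.*

The proof uses quotas that refer to the ranks of labels. For $y\in\mathcal X_{m,k}$, let $g_y(i)$ be the sum of the $i$ largest counts in $y$. A set of candidates *respects the rank quota $y$* if, for every $i$, any $i$ labels together have at most $g_y(i)$ of its members. A committee respects $y$ exactly if its distribution dominates $y$.

**Lemma 5.** *For separable $s$, one can find in polynomial time a highest-scoring committee that respects a given rank quota, or decide that there is none.*

*Proof.* The function $g_y$ is integer-valued, nondecreasing, and concave, with $g_y(0)=0$. Thus $f(X)=g_y(|\lambda(X)|)$ is an integer-valued, nondecreasing, submodular function on subsets of $C$ with $f(\emptyset)=0$. For any such function, the sets $S$ with $|X|\le f(X)$ for all $X\subseteq S$ are the independent sets of a matroid [Edmonds, 1970]. Here these are the sets respecting $y$. They have size at most $k$, and independence is tested by sorting counts. The greedy algorithm finds a basis of maximum score, and it remains to check whether this basis has size $k$. ∎

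A set $Y\subseteq\mathcal X_{m,k}$ *describes the threshold* $x\in\mathcal X_{m,k}$ if, for all $x'\in\mathcal X_{m,k}$, we have $x'\succeq x$ exactly when $x'$ dominates some $y\in Y$.

**Lemma 6.** *Let $D$ have constant width $w$ and satisfy Weak Occurrence Balancing. Then every threshold is described by $(m+k)^{O(w)}$ rank quotas. If verdicts are computable in polynomial time, so is such a description.*

*Proof.* Given $x$, consider all members of $\mathcal X_{m,k}$ obtained from $x$ by setting one, possibly empty, interval of coordinates to zero and then changing at most $2w+3$ coordinates. There are $(m+k)^{O(w)}$ of them. Let $Y$ consist of those $y$ with $y\succeq x$. By Lemma 1, every $x'$ that dominates a member of $Y$ satisfies $x'\succeq x$.

Conversely, let $x'\succeq x$. If the table of $(x',x)$ has $r\le2w$ rows, then $x'\in Y$. Otherwise, let $J$ be the interval of integers strictly between $\rho_w$ and $\rho_{r+1-w}$. Start from $x'$. While two labels have counts $i\le j$ strictly between $\min J$ and $\max J$, replace these counts by $i-1$ and $j+1$. Each step increases the sum of squared counts, so the process ends, say with $y$.

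Then $x'$ dominates $y$. Moreover, $y$ equals $x'$ outside $J$ and has at most three nonzero coordinates in $J$. The tables of $(y,x)$ and $(x',x)$ share their first $w$ and last $w$ rows. Hence $y\succeq x$ and $y\in Y$. ∎

*Proof of Theorem 3.* By Theorem 1, $D$ has a constant width $w$. We may assume that a highest-scoring committee reaches $\beta$, as the instance is infeasible otherwise.

Call $x\in\mathcal X_{m,k}$ *attainable* if some committee $S$ has $s(S)\ge\beta$ and $\operatorname{distr}(S)\succeq x$. By Lemmas 5 and 6, we can test attainability and find such a committee in polynomial time. Let $<$ order $\mathcal X_{m,k}$ linearly by increasing diversity, with ties broken by $LC$. The attainable distributions form an initial segment, and the committee found for its last element is optimal. We locate this element by binary search. It remains to find good pivots in an exponentially long order.

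Let $I$ be the set of distributions strictly between the current lower and upper bounds, either of which may be absent, and let $N=|I|$. We can count in polynomial time

- the elements $y\in I$ with prescribed first coordinates, and
- the triples $y'\le y\le y''$ in $I$ in which $y$ has prescribed first coordinates.

To do so, run a dynamic program over the coordinates $0,\dots,k$. A state records the partial moments of the unknown distributions. For any two among the unknown distributions and the bounds, it also records the first $w$ rows of their table and the most recent $w$ further rows. There are $(m+k)^{O(w)}$ states. A final state with the correct moments determines all comparisons under $<$. We evaluate these comparisons on one stored tuple that reaches the state.

Suppose that $N\ge1$. The $i$-th element of $I$ is the middle of $i(N+1-i)$ triples, and the average of this number over $I$ is $(N+1)(N+2)/6$. Using the two counts, fix the coordinates of $y$ one at a time so that the conditional average never decreases. The resulting $y$ has a rank $i$ with
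$$i(N+1-i)\ge(N+1)(N+2)/6.$$
Both factors on the left are at most $N$, so both exceed $N/6$. Testing $y$ therefore removes at least a sixth of $I$. Since $|\mathcal X_{m,k}|\le2^k$, the search ends after $O(k)$ tests. ∎

Under Proportion Invariance, Lemma 6 has a converse.

**Theorem 4 (★).** *Let $D$ be reducible and satisfy Weak Occurrence Balancing and Proportion Invariance. If $D$ is equivalent to a basic index, then every threshold is described by polynomially many rank quotas. Otherwise, there are infinitely many $k$ for which some threshold with $m\le k$ labels requires $2^{\Omega(\sqrt k)}$ rank quotas.*

## 6 Epilogue

Among reducible indices that satisfy Weak Occurrence Balancing and Proportion Invariance, three demands coincide: explanations of size three, explanations of size $2r-3$ for a single $r\ge4$, and polynomial descriptions by rank quotas. A designer who makes any of these demands has four nonconstant options. Without Proportion Invariance there are more options, but sublinear explanations still imply constant ones.

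Our lower bounds are worst-case statements over unbounded committee sizes, and they count table entries as in BBF's model. They do not rule out short explanations for typical elections or for comparisons with a clear margin. Theorem 1 gives its linear bound only for infinitely many $r$, and we have not optimized the constant $1/5$. We leave open whether every index satisfying Weak Occurrence Balancing that is $(2r-3)$-explainable is $n$-explainable for a constant $n$. It would also be interesting to obtain a classification for weighted labels.

# Appendix

## A Supplementary Material for Section 4

### A.1 Proof of Lemma 3

A verdict may depend on $x$ and $y$ separately, and not only on $x-y$. We first extract an additive structure by working with pairs that avoid any prescribed finite set of counts.

**Step 1: An additive cone.** Let $\mathcal C$ be the space of continuous real functions on $(0,\infty)$ with compact support, and let $\mathcal C^+$ consist of the nonnegative ones. Let $\mathcal P\subseteq\mathcal C$ consist of the piecewise linear functions with integer slopes and finitely many breakpoints, all rational. We say that $G\in\mathcal P$ *avoids* a set $E$ if it has no breakpoint in $E$.

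For every level pair, $F_{x-y}\in\mathcal P$, and its slope drops by $x_j-y_j$ at $j$. Conversely, every $G\in\mathcal P$ equals $F_{x-y}$ for a unique level pair in which $x$ and $y$ have no common element. The elements of this pair are the breakpoints of $G$. Call $G$ *good* if $x\succeq y$. At least one of $G$ and $-G$ is good. Define
$$K=\{f\in\mathcal C:\text{ for every finite }E,\text{ some good }G\le f\text{ avoids }E\}.$$
For $f,f'\in\mathcal C$, write $f\Subset f'$ if $f\le f'$ everywhere and $f<f'$ on the closed support of $f$. We use four facts.

- **(K1)** $K$ contains $\mathcal C^+$ and is closed under addition. For rational $c>0$, it is closed under $f\mapsto cf(\cdot/c)$.
- **(K2)** If $u\Subset u'$ and $v\Subset v'$, then for every finite $E$, some $G\in\mathcal P$ avoiding $E$ satisfies $v-u'\le G\le v'-u$. The choice $u=u'=0$ is allowed.
- **(K3)** If, for every finite $E$, some $G\in\mathcal P$ avoiding $E$ satisfies $-f'\le G\le f$, then $f\in K$ or $f'\in K$.
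- **(K4)** Let $(x,y)$ be level. If $F_{x-y}\in K$, then $x\succeq y$. If $x\succeq y$ and, for every finite $E$, some $G\in\mathcal P$ avoiding $E$ satisfies $F_{x-y}\le G\le f$, then $f\in K$.

For (K1), the zero function is good, and dilations are covered by (P1). For a sum, choose the second good function to avoid the breakpoints of the first as well, and apply (P4). For (K3), suppose that both memberships fail, and take the union of two sets $E$ witnessing this. Then neither $G$ nor $-G$ is good, which is impossible. Both parts of (K4) follow from (P5) after adding the elements of $x$ and $y$ to $E$.

For (K2), it suffices to treat $u=u'=0$, as the general case follows by subtracting two approximations. We may assume $v\ne0$. Choose a finite union $Q$ of closed intervals with rational endpoints such that $\operatorname{supp}v$ lies in the interior of $Q$ and $\gamma=\min_Q(v'-v)>0$. Subdivide $Q$ at rational points so finely that $v$ varies by less than $\gamma/4$ on each cell and vanishes on the cells touching $\partial Q$.

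Set $G=0$ on $\partial Q$ and outside $Q$. At every other subdivision point, give $G$ a rational value within $\gamma/4$ of $v+\gamma/2$. On each cell, let $G$ be constant near both ends and pass between the two values along one steep segment. Choose this segment with integer slope and with rational endpoints outside $E$. Then $G\in\mathcal P$ avoids $E$, and $v\le G\le v'$.

**Step 2: Ordering counts by importance.** For $u,v\in\mathcal C^+$, write $u\lesssim v$ if $Nv-u\in K$ for some positive integer $N$. By (K1), this relation is transitive and invariant under rational dilations. It holds whenever $v>0$ on $\operatorname{supp}u$. Moreover, $u_1,u_2\lesssim v$ implies $u_1+u_2\lesssim v$. Define the open set
$$W(v)=\{t:\ u(t)>0\text{ for some }u\in\mathcal C^+\text{ with }u\lesssim v\}.$$
By compactness and transitivity,
$$\operatorname{supp}u\subseteq W(v)\ \Longrightarrow\ u\lesssim v\ \Longrightarrow\ W(u)\subseteq W(v). \tag{3}$$
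For positive reals, write $t\sqsubseteq t'$ if $t\in W(v)$ for every $v\in\mathcal C^+$ with $v(t')>0$. Informally, gains near $t'$ can make up for losses near $t$. By (3), $\sqsubseteq$ is transitive.

*The relation is complete.* Suppose that $t\not\sqsubseteq t'$, so that some $v'\in\mathcal C^+$ has $v'(t')>0$ and $t\notin W(v')$. Let $u'\in\mathcal C^+$ be arbitrary with $u'(t)>0$. Choose $u,v\in\mathcal C^+$ with $u\Subset u'$, $v\Subset v'$, $u(t)>0$, and $v(t')>0$. By (K2) and (K3), $v'-u\in K$ or $u'-v\in K$. The first option contradicts $t\notin W(v')$. Hence $t'\in W(u')$. This proves $t'\sqsubseteq t$.

*The relation is invariant under all real dilations.* Let $v$ witness $t\not\sqsubseteq t'$, and let $c>0$. Choose $g\in\mathcal C^+$ with $g(ct')>0$ and with support so small that $v(\cdot/c')>0$ on it for all $c'$ near $c$. For rational such $c'$, we get $W(g)\subseteq c'W(v)$ and thus $c't\notin W(g)$. As $W(g)$ is open, $ct\notin W(g)$. Hence $ct\not\sqsubseteq ct'$.

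Let $\Gamma=\{t:1\not\sqsubseteq t\}$. This set is open, because a witness for $t$ is also a witness for nearby points. By completeness, transitivity, and invariance, $\Gamma$ is closed under positive rational powers and never contains both $t$ and $1/t$. The positive rational powers of any open interval in $(1,\infty)$ cover $(1,\infty)$, and likewise for $(0,1)$. Therefore $\Gamma$ is $(1,\infty)$, $(0,1)$, or empty.

**Step 3: The lexicographic cases.** Let $\Gamma=(1,\infty)$. Then $t<t'$ implies $t'\sqsubseteq t$ and $t\not\sqsubseteq t'$. Suppose that a level pair satisfies $x\succeq y$ although $LC$ prefers $y$. Then $F=F_{x-y}$ vanishes up to $\rho_1$ and is negative on $(\rho_1,\rho_2]$. Fix $\rho_1<t<t'<\rho_2$.

Put $u'=\max\{-F,0\}$ and $v=\max\{F,0\}$. Choose $u,v'\in\mathcal C^+$ with $u\Subset u'$, $u(t)>0$, $v\Subset v'$, and $\operatorname{supp}v'\subseteq(t',\infty)$. Since $F=v-u'$, facts (K2) and (K4) give $v'-u\in K$. Thus $t\in W(v')$.

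For every $g\in\mathcal C^+$ with $g(t')>0$, we have $\operatorname{supp}v'\subseteq W(g)$, and so $t\in W(g)$ by (3). This means $t\sqsubseteq t'$, a contradiction. Hence (b) holds.

If $\Gamma=(0,1)$, the mirrored argument applies: when $LM$ prefers $y$, the function $F$ is negative on $[\rho_{r-1},\rho_r)$ and vanishes from $\rho_r$ on. This gives (c).

**Step 4: The remaining case.** Let $\Gamma=\emptyset$. By (3), $u\lesssim v$ for all $u,v\in\mathcal C^+$ with $v\neq0$.

Suppose first that $-v\in K$ for some nonzero $v\in\mathcal C^+$. For any $f\in\mathcal C$, we have $|f|\lesssim v$, so $f+Nv\in K$ for some $N$, and hence $f\in K$. By (K4), all level pairs tie, which is (a).

Assume from now on that there is no such $v$. Following the classical construction of Hölder, fix a nonzero $h\in\mathcal C^+$ and put
$$\Lambda(f)=\sup\{\alpha/n:\ n,\alpha\in\mathbb Z,\ n\ge1,\ nf-\alpha h\in K\}.$$
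For some $N$, both $Nh+f$ and $Nh-f$ lie in $K$. The first membership makes the set nonempty. The second bounds it by $N$, since $nf-\alpha h\in K$ then implies $(nN-\alpha)h\in K$. So $\Lambda$ is finite, with $\Lambda(0)=0$ and $\Lambda(h)=1$. It is nonnegative on $K$ and, by (K1), superadditive. In particular, $\Lambda(f)+\Lambda(-f)\le0$.

For the reverse inequality, fix $g\in\mathcal C^+$ that is positive on $\operatorname{supp}f\cup\operatorname{supp}h$, and fix $N$ with $Nh-g\in K$. Given $n$, let $\alpha$ be the least integer exceeding $n\Lambda(f)+N$, and put $f_n=nf-\alpha h$. Since $f_n\Subset f_n+g$, facts (K2) and (K3) give $f_n+g\in K$ or $-f_n\in K$. The first option implies $nf-(\alpha-N)h\in K$, contrary to the choice of $\alpha$. Hence $\Lambda(-f)\ge-\alpha/n$. Letting $n\to\infty$ yields $\Lambda(-f)=-\Lambda(f)$.

Thus $\Lambda$ is additive. Being nonnegative on $\mathcal C^+$, it is a positive linear functional. By the Riesz representation theorem, it is integration against a nonzero Radon measure $\mu$ on $(0,\infty)$.

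We next determine $\mu$. If $\Lambda(f)>0$, then $nf\in K$ for some $n$, and (K1) gives $\Lambda(f(\cdot/c))\ge0$ for rational $c>0$. Applying this to $\pm f+\varepsilon h$ shows that $\Lambda(f)=0$ implies $\Lambda(f(\cdot/c))=0$. Consequently,
$$\Lambda(f(\cdot/c))=\chi(c)\Lambda(f)\quad\text{for all }f\in\mathcal C,\qquad\text{where }\chi(c)=\Lambda(h(\cdot/c)).$$
Both sides are continuous in $c$, so this holds for all real $c>0$. The function $\chi$ is continuous and multiplicative with $\chi(1)=1$. Hence $\chi(c)=c^{q-1}$ for some $q\in\mathbb R$. The measure $t^{1-q}\,d\mu(t)$ is then invariant under dilations, so by uniqueness of Haar measure it is a multiple of $dt/t$. Thus $d\mu=\kappa\,t^{q-2}dt$ for some $\kappa>0$.

For a level pair, two integrations by parts give
$$\int_0^\infty F_{x-y}(t)\,t^{q-2}\,dt=-\int_0^\infty F_{x-y}(t)\,\varphi_q''(t)\,dt=H_q(x)-H_q(y). \tag{4}$$
Let $x\succeq y$, and let $g\in\mathcal C^+$ be positive on $\operatorname{supp}F_{x-y}$. By (K2) and (K4), $F_{x-y}+\varepsilon g\in K$ for every $\varepsilon>0$. Hence $\Lambda(F_{x-y})\ge0$, and (4) gives $H_q(x)\ge H_q(y)$. The contrapositive of this implication is (d). ∎

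### A.2 Proof of Lemma 4

We construct a table so close to a tie under $H_q$ that any three entries can tip it either way.

Write $\varphi=\varphi_q$. A *configuration* is a point $(\rho,z)\in\mathbb R^r\times\mathbb R^r$ with $0<\rho_1<\dots<\rho_r$, all $z_i\neq0$, and $\sum_i z_i=\sum_i\rho_iz_i=0$. Put $\Phi(\rho,z)=\sum_iz_i\varphi(\rho_i)$.

If a rational configuration has common denominator $M$, then the rows $(M\rho_i,Mz_i^+,Mz_i^-)$ form the table of two committees of equal richness. Since $\varphi(Mt)-M^q\varphi(t)$ is affine in $t$, their $H_q$-values differ by $M^{q+1}\Phi(\rho,z)$. So the verdict is the sign of $\Phi(\rho,z)$ whenever this number is nonzero.

Choose rational $0<\rho_1<\dots<\rho_r$ such that
$$\varphi(\rho_j)-\varphi(\rho_i)\ne(\rho_j-\rho_i)\,\varphi'(\rho_\ell)\qquad\text{for all }i\ne j\text{ and all }\ell. \tag{5}$$
For $\ell\in\{i,j\}$, this holds by strict concavity. For every other $\ell$, it holds on an open dense set of vectors $\rho$, because $\varphi'$ is strictly decreasing. So a suitable rational $\rho$ exists.

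By strict concavity, any three of the vectors $(1,\rho_i,\varphi(\rho_i))$ are linearly independent. Any four of them thus have a linear dependence in which all four coefficients are nonzero. Since $r\ge4$, the space of dependencies lies in no coordinate hyperplane, and hence not in the union of these hyperplanes. So there is a configuration $(\rho,z^*)$ with $\Phi(\rho,z^*)=0$.

Consider the following perturbations with parameter $\varepsilon$. Each preserves $\sum_i z_i$ and $\sum_i\rho_iz_i$.

1. *Two positions $i,j$.* Add $\varepsilon/z_i$ to $\rho_i$ and subtract $\varepsilon/z_j$ from $\rho_j$. The derivative of $\Phi$ at $\varepsilon=0$ is $\varphi'(\rho_i)-\varphi'(\rho_j)\neq0$.
2. *Three multiplicity pairs $i,j,\ell$.* Add $\varepsilon(\rho_\ell-\rho_j,\ \rho_i-\rho_\ell,\ \rho_j-\rho_i)$ to $(z_i,z_j,z_\ell)$. The derivative is nonzero by the linear independence above.
3. *Two multiplicity pairs $i,j$ and one position $\ell$, possibly with $\ell\in\{i,j\}$.* Add $\varepsilon$ to $z_i$ and subtract it from $z_j$, obtaining $z'$. Then add $\varepsilon(\rho_j-\rho_i)/z'_\ell$ to $\rho_\ell$. The derivative is $\varphi(\rho_i)-\varphi(\rho_j)+(\rho_j-\rho_i)\varphi'(\rho_\ell)$, which is nonzero by (5).

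For each of these finitely many perturbations, fix two small rational values of $\varepsilon$ that turn $(\rho,z^*)$ into configurations with $\Phi>0$ and $\Phi<0$, respectively. These are open conditions on $z^*$ within the subspace $\sum_i z_i=\sum_i\rho_iz_i=0$, in which rational points are dense. They therefore also hold for some rational configuration $(\rho,z)$.

Scale this configuration and all its chosen perturbations by one common denominator. We obtain a table $T$ and, for each perturbation, two tables with opposite verdicts that differ from $T$ only in the named entries. Any three entries include two positions, or consist of three multiplicity pairs, or consist of two multiplicity pairs and a position. Hence no explanation of $T$ omits three entries. ∎

## B Supplementary Material for Section 5

### B.1 Proof of Theorem 4

The basic indices have width one, so Lemma 6 gives the first claim. Otherwise, $D$ follows some $H_q$ by Theorem 2. We construct many distributions above one threshold, no two of which can share a rank quota.

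Fix a large integer $N$. Let $x^\emptyset$ have two labels with each of the counts $N,\dots,2N+1$. Then $m=2N+4$ and $k=\Theta(N^2)$. For $B\subseteq\{N+1,\dots,2N\}$, put
$$x^B=x^\emptyset+\sum_{t\in B}(2e_t-e_{t-1}-e_{t+1}).$$
These vectors belong to $\mathcal X_{m,k}$ and have equal richness. At integers, $F_{x^B}-F_{x^\emptyset}$ is the indicator function of $B$.

Let $\eta$ be the minimum of $t^{q-2}$ on $[N,3N]$, and let $c=3^{|q-2|}$. By (4), adding one element to $B$ increases $H_q(x^B)$ by an amount in $[\eta,c\eta]$. By the pigeonhole principle, there is a family $\mathcal B$ of at least $2^N/(cN+1)$ sets whose values $H_q(x^B)$ lie in one interval $[\theta,\theta+\eta)$. Let $x$ be a least diverse member of $\{x^B:B\in\mathcal B\}$, and let $Y$ describe the threshold $x$.

Each $x^B$ with $B\in\mathcal B$ dominates some member of $Y$. Suppose that $x^B$ and $x^{B'}$ dominate the same $y\in Y$ for distinct $B,B'\in\mathcal B$. At integers, $F_{x^{B\cap B'}}=\min\{F_{x^B},F_{x^{B'}}\}$. So $x^{B\cap B'}$ dominates $y$ as well, and thus $x^{B\cap B'}\succeq x$.

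However, $B\cap B'$ is a proper subset of $B$ or of $B'$. Hence $H_q(x^{B\cap B'})<\theta\le H_q(x)$, which gives $x\succ x^{B\cap B'}$, a contradiction. Therefore $|Y|\ge|\mathcal B|=2^{\Omega(\sqrt k)}$. ∎
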